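# Sharp Replica Thresholds for Sequence Reconstruction from Sticky Nanopore Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sticky channel models a nanopore sequencer that misreads the lengths of blocks of identical bases. Duda, Szpankowski and Grama estimated that a sequence of length $n$ is determined by about $\ln n/d^{\min}$ reads, where $d^{\min}$ is a Kullback–Leibler divergence. For an i.i.d. source and a fixed, known channel, we find the true thresholds. (i) For every sticky channel that gives different block lengths different output laws, we determine to first order the logarithm of the length that $c$ reads can reconstruct. (ii) For the exponential error model, we locate the number of reads within a bounded window. Its leading constant is the reciprocal of a Chernoff information. (iii) For sticky independent insertions and deletions, the threshold is an explicit constant times $\ln^2 n$, and the limiting success probability in the critical window is given by a Bessel function. (iv) On three or more letters, both leading constants survive substitutions at a known rate $o(1/\ln n)$. For the exponential model, logarithmically many reads then suffice if and only if the substitution rate is $O(1/\ln n)$.

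## I. Introduction

A nanopore sequencer has difficulty counting consecutive copies of a base. Repeated reading reduces this uncertainty, so it is natural to ask how many reads, or replicas, determine a sequence exactly.

Duda, Szpankowski and Grama [1] studied a channel that turns a block of length $k$ into one of length $l\ge1$ with probability $q_{kl}$. Their main result, obtained by an approximation, is that $c\approx\ln n/d^{\min}$ replicas are needed. Here $d^{\min}$ is the least Kullback–Leibler divergence between two rows of $(q_{kl})$. For independent insertions and deletions (indels), they infer from a plot that the growth is slower than logarithmic. They treat substitutions separately, and suggest that the resulting bounds are tight for a channel with both kinds of error. The later version with Magner [2] proves polylogarithmic upper bounds for the indel models.

We prove the following for an i.i.d. source whose most likely letter has probability $e^{-\lambda}$.

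(i) For any sticky channel with distinct rows, $c$ reads reconstruct sequences of length $e^{(1+o(1))\Gamma(c)}$ and no longer ones. The exponent $\Gamma$ is defined in (2). Logarithmically many reads suffice exactly when the infimum $C$ of the Chernoff informations between rows is positive (Theorem 1).

(ii) For the exponential model of [1], the threshold is $(\ln n-\frac12\ln\ln n)/C+O(1)$ (Theorem 2). In the example of [1] the leading term is about $19.0\ln n$, against the estimate $5.2\ln n$.

(iii) For the sticky independent indel model of [1], with error parameter $0<\epsilon_0<1/2$, the threshold is $(4\epsilon_0/\lambda)\ln^2n+O(\ln n)$. We also find the limiting success probability throughout the window, for a general class of repeat channels (Theorem 3).

(iv) Add substitutions at a known rate $\delta\le1/2$, on at least three letters. The leading terms in (ii) and (iii) are unchanged if $\delta=o(1/\ln n)$. For the exponential model, $O(\ln n)$ reads suffice if and only if $\delta=O(1/\ln n)$ (Theorem 4). The separate logarithmic bounds are therefore not tight at any fixed substitution rate.

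## II. Approach

*Accurate and unique reconstruction.* Let $\mathsf S$ be the largest probability with which a decoder can recover the whole input from $c$ independent reads. The decoder knows $n$, the source and the channel. Let $\mathsf H$ be the conditional entropy of the input given the reads, which is the quantity studied in [1]. Jensen's inequality gives $\mathsf S\ge e^{-\mathsf H}$.

We call the problem *solvable* if $\mathsf H\to0$, and hence $\mathsf S\to1$. We call it *unsolvable* if $\mathsf S\to0$, and hence $\mathsf H\to\infty$. Both quantities are monotone in $c$.

*Rare blocks and rare reads.* The approximation in [1] replaces the empirical distribution of the reads of a block by its mean. Errors, however, come from the few blocks whose reads are atypical. Long blocks may also be harder to measure than short ones, although they occur less often. The exponent $\Gamma$ balances these effects.

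*Substitutions.* A substitution can split or merge blocks, so the reads are no longer aligned. We locate each block approximately by a stopping time, and then invert the substitution noise in expectation on the symbols that follow.

Each derivation below ends with the theorem that it proves.

## III. Methods

### A. Notation and Model

The input $X$ consists of $n$ i.i.d. letters from an alphabet of size $m\ge2$, with probabilities $p_s>0$. Put $p=\max_sp_s$ and $\lambda=\ln(1/p)$, and let $r$ be the number of letters with $p_s=p$. Write $X=s_1^{k_1}\cdots s_N^{k_N}$ with $s_i\ne s_{i+1}$. The word $s_1\cdots s_N$ is the *skeleton* of $X$.

We regard $X$ as a prefix of an infinite i.i.d. sequence. The skeleton of that sequence is a Markov chain with transition probabilities $p_{s'}/(1-p_s)$, $s'\neq s$. Given the skeleton, the block lengths are independent, with law $(1-p_s)p_s^{k-1}$ for letter $s$. With high probability $X$ has $(1+o(1))np_s(1-p_s)$ blocks of letter $s$. Its expected number of blocks of length $k$ is at most $nmp^k$.

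Read $j$ replaces each $k_i$ independently by a length $l_i^j\ge1$, drawn from the row $q_{k_i}=(q_{k_il})_l$. We assume that the rows are distinct. We also assume that some two rows have overlapping supports, since otherwise one read suffices. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

### B. Comparing Two Block Lengths

For $k<k'$ and $0<t<1$, define
$$D_t(k,k')=-\ln\sum_lq_{kl}^{1-t}q_{k'l}^{t},\qquad C(k,k')=\sup_tD_t(k,k'),\qquad C=\inf_{k<k'}C(k,k').\tag{1}$$
Thus $C(k,k')$ is the Chernoff information between two rows, and $C<\infty$. To account for the frequencies of the two lengths, put
$$f(t)=\lambda\big((1-t)k+tk'\big)+cD_t(k,k'),\qquad F(k,k')=\sup_tf(t),\qquad\Gamma(c)=\min_{k<k'}F(k,k').\tag{2}$$
By Hölder's inequality, $D_t$ and $f$ are nonnegative and concave in $t$. Since $F\ge\max\{\lambda k',cC(k,k')\}$, the minimum exists and $\Gamma(c)\to\infty$. Since also $F\le\lambda k'+cC(k,k')$, we have $\Gamma(c)/c\to C$.

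For observed lengths $(l^1,\dots,l^c)$, let
$$a=p^k\prod_jq_{kl^j},\qquad b=p^{k'}\prod_jq_{k'l^j},\qquad Z=\ln\frac ba .$$
Summing over observations, set $\beta=\sum\min(a,b)$. Then $\beta\le e^{-F}$, because $\sum a^{1-t}b^t=e^{-f(t)}$.

When $F<\infty$, the observations are i.i.d. under the tilted law $\mathbb P_t=e^{f(t)}a^{1-t}b^t$. On its support,
$$a=e^{-f(t)-tZ}\,\mathbb P_t,\qquad b=e^{-f(t)+(1-t)Z}\,\mathbb P_t.\tag{3}$$
The variable $Z$ is a constant plus $c$ independent copies of $\ell=\ln(q_{k'l}/q_{kl})$, and $\mathbb E_tZ=-f'(t)$.

We use the Berry–Esseen theorem [7] in the following form, obtained by integration by parts. Suppose that the standardized third absolute moment of $\ell$ is bounded. If $\mathcal N$ is normal with the mean and variance of $Z$, and $h$ has total variation $\|h\|_{BV}$, then
$$\mathbb E_th(Z)=\mathbb Eh(\mathcal N)+O(\|h\|_{BV}\,c^{-1/2}).\tag{4}$$

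### C. A Sufficient Condition for Unique Reconstruction

The reads reveal the skeleton. For each block, normalize the weights $p^k\prod_jq_{kl_i^j}$ to a distribution on $k$, and take the product over blocks. The cross entropy with this product bounds $\mathsf H$ from above. Using $\ln(1+\sum x_j)\le\sum\ln(1+x_j)$, we obtain
$$\mathsf H\le nm\sum_{k<k'}\Psi(k,k'),\qquad\Psi=\sum\big[a\ln(1+b/a)+b\ln(1+a/b)\big].\tag{5}$$

With $u=\min(a,b)$, each bracket is at most $u+u\ln((a+b)/u)$. Concavity of the logarithm gives $\Psi\le\beta(2-\ln\beta)$. This and (3) yield, respectively,
$$\Psi\le(2+F)e^{-F},\qquad\Psi\le e^{-f(t)}\,\mathbb E_t\big[(2+|Z|)e^{-\min(t,1-t)|Z|}\big].\tag{6}$$

Suppose that a family of pairs carries numbers $G_{kk'}\ge\max(G,\lambda k'/2)$, where $G\ge1$. Then
$$\sum(2+G_{kk'})e^{-G_{kk'}}=O(G^3e^{-G}).\tag{7}$$
Indeed, only $O(G^2)$ pairs have $\lambda k'/2\le G$, and the other terms decay geometrically in $k'$. In particular,
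$$\mathsf H=O(n\Gamma^3e^{-\Gamma}).\tag{8}$$

### D. A Matching Bound on Accurate Reconstruction

Take a pair with $F=\Gamma(c)$. This pair may vary with $c$, so we need a lower bound on $\beta$ that is uniform in the rows. We use the tilting argument of Shannon, Gallager and Berlekamp [5], with a variance bound that requires no regularity.

Let $0<\eta<1/2$, and let $t$ maximize $f$ on $[\eta,1-\eta]$. By (3) and Jensen's inequality,
$$-\ln\beta\le f(t)+\max\{-tf'(t),(1-t)f'(t)\}+\sqrt{\operatorname{Var}_tZ}.$$
The middle term vanishes if $t$ is interior. Concavity and $f\ge0$ give $-f(t)/(1-t)\le f'(t)\le f(t)/t$. So at an endpoint the middle term is at most $\eta F/(1-\eta)$.

Hölder's inequality gives $\mathbb E_te^{\pm\eta\ell}\le e^{D_t}$. Since $\cosh\sqrt x$ is convex, it follows that $\ln\cosh(\eta\sqrt{\mathbb E_t\ell^2})\le D_t$. Comparing derivatives shows that $\ln\cosh x\ge\sqrt{1+x^2}-1$. Hence $\eta^2\mathbb E_t\ell^2\le2D_t+D_t^2$. As $cD_t\le F$,
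$$-\ln\beta\le\frac F{1-\eta}+\frac{\sqrt{2F+F^2/c}}\eta .$$
Now $F=\Gamma=O(c)$, so the choice $\eta=\Gamma^{-1/4}$ gives
$$-\ln\beta\le\Gamma+O(\Gamma^{3/4}).\tag{9}$$

The block lengths of $X$ are dependent, because they sum to $n$. Consider instead an input made of the first $N$ complete blocks of the infinite sequence. Given its skeleton, the blocks and their reads are independent. The optimal error probability for a block of a most likely letter is at least $(1-p)\beta$. If there are at least $\kappa n$ such blocks, any decoder succeeds with probability at most $e^{-\kappa(1-p)n\beta}$.

A word of length $n$ with $N$ blocks is at most $1/(1-p)$ times as likely under the law of $X$ as in this model. Summing over $N\le n$ gives
$$\mathsf S\le o(1)+\frac n{1-p}\,e^{-\kappa(1-p)n\beta}.$$
This tends to zero when $n\beta/\ln n\to\infty$. Together with (8), (9) and $\Gamma(c)/c\to C$, it proves our first result.

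**Theorem 1.** *For the model of Section III A there is a constant $K$ such that, as $n,c\to\infty$, the problem is*

- *solvable if $\ln n\le\Gamma(c)-4\ln\Gamma(c)$;*
- *unsolvable if $\ln n\ge\Gamma(c)+K\Gamma(c)^{3/4}$.*

*If $C>0$, then for each fixed $\varepsilon>0$ it is solvable for $c\ge(1+\varepsilon)\ln n/C$ and unsolvable for $c\le(1-\varepsilon)\ln n/C$. If $C=0$, it is unsolvable whenever $c=O(\ln n)$.*

## IV. Results for Specific Error Models

### A. Exponential Indel Model

For $0<q<1$, let
$$q_{kl}=q^{|k-l|}\frac{1-q}{1+q-q^k}.$$
We locate the threshold to within a bounded number of reads.

*The hardest pair.* Put $\Phi(x)=\ln(1+e^x)$. The Chernoff information between Bernoulli laws with log-odds $x_0<x_1$ is the largest gap between $\Phi$ and its chord over $[x_0,x_1]$. It increases strictly with $x_1$. For log-odds $u\pm v$ it equals
$$J(u)=\max_{|x|\le v}\int_{-v}^v\frac{\min\{(v+x)(v-y),(v+y)(v-x)\}}{2v}\,\Phi''(u+y)\,dy .$$
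The integrand is jointly log-concave in $(u,x,y)$. Integrating out a variable preserves log-concavity, by Prékopa's theorem [8], and so does maximizing over one. Thus $J$ is log-concave. It is even and tends to zero at infinity. It is also analytic, since the maximizer is unique and nondegenerate. Hence $J$ is strictly decreasing on $[0,\infty)$.

The likelihood ratio of rows $k$ and $k+1$ depends only on whether $l>k$. The log-odds of this event under the two rows are $u_k\mp v$, where $u_k=-\ln(1-q^k)$ and $v=\ln(1/q)$. So $C(k,k+1)=J(u_k)$ increases strictly with $k$.

The odds of $l>k$ under row $k'$ increase strictly with $k'>k$. By data processing, every pair with $k\ge2$ therefore has $C(k,k')\ge C(2,3)$, and $\inf_{k'\ge3}C(1,k')>C(1,2)$. Thus $C=C(1,2)$, and all other pairs have $C(k,k')\ge C+\kappa$. Evaluating the largest gap gives
$$C=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q},\qquad x=\frac{\ln\big((1+q-q^2)/q\big)}{2\ln(1/q)}.\tag{10}$$

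*Sufficiency.* Let $t\in(0,1)$ maximize $D_t(1,2)$. Under $\mathbb P_t$, the log-likelihood ratio $Z+\lambda$ has mean zero and variance proportional to $c$. By (4) and (6), $\Psi(1,2)=O(e^{-cC}/\sqrt c)$. By (7), the other pairs contribute $O(c^3e^{-c(C+\kappa)})$. Hence $\mathsf H=O(ne^{-cC}/\sqrt c)$.

*Necessity.* For a large constant $K$, (4) gives $\mathbb P_t(0<Z+\lambda\le K)\ge\kappa/\sqrt c$. By (3), the reads of a block of length 1 are strictly more likely under length 2 with probability at least $\kappa e^{-cC}/\sqrt c$. The same holds with the two lengths exchanged.

Fix a letter $s$. With high probability $X$ contains linearly many blocks $s^1$ and linearly many blocks $s^2$. If $ne^{-cC}/\sqrt c\to\infty$, then with high probability one block of each kind has misleading reads. Exchanging their lengths preserves the length and the prior probability of $X$, and increases its likelihood. So the optimal decoder fails. We have proved the following.

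**Theorem 2.** *In the exponential model, let $C$ be given by (10), and write*
$$c=\frac{\ln n-\frac12\ln\ln n}{C}+y_n .$$
*The problem is solvable if $y_n\to+\infty$ and unsolvable if $y_n\to-\infty$.*

For $q=1/2$ we get $C\approx0.0528$, whereas $d^{\min}\approx0.193$.

### B. Independent Indel Model

Let $R$ be a nonconstant random variable on the nonnegative integers, with a finite exponential moment. Assume that the differences of its possible values have greatest common divisor 1. In the associated *repeat channel*, $q_k$ is the law of a sum of $k$ independent copies of $R$, conditioned to be positive.

Let $\mu$, $\sigma$ and $\gamma$ be the mean, standard deviation and skewness of $R$. Put
$$\theta=\frac\mu\sigma,\qquad\zeta=1-\gamma\theta,\qquad T=\theta\sqrt{\lambda c/2},\qquad k_*=\frac T{2\lambda}.$$
The rows are distinct, since their means $k\mu/(1-\Pr(R=0)^k)$ increase strictly. We show that the transition occurs at $T=\ln n$, and we compute its shape. Throughout, $c\to\infty$.

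*Step 1: The pairs that matter.* Let two laws $P,Q$ have means $m_1,m_2$, standard deviations $\sigma_1,\sigma_2$, and affinity $\rho=\sum\sqrt{PQ}$. The vector $(l-m_1)\sqrt P$ is orthogonal to $\sqrt P$, so $|\sum(l-m_1)\sqrt{PQ}|\le\sigma_1\sqrt{1-\rho^2}$. Combining this with the symmetric bound gives the known inequality [9]
$$|m_1-m_2|\,\rho\le(\sigma_1+\sigma_2)\sqrt{1-\rho^2}.$$
It follows that $\inf_{k'>k}D_{1/2}(k,k')>0$ for each $k$. It also follows that, as $k\to\infty$ and uniformly in $k'>k$,
$$D_{1/2}(k,k')\ge\tfrac12\ln\big(1+(1-o(1))\,\theta^2(\sqrt{k'}-\sqrt k)^2\big).\tag{11}$$

Call $(k,k+1)$ a *core pair* if $k_*/2\le k\le2k_*$, and note that
$$\lambda k+\frac{c\theta^2}{8k}=\frac T2\Big(\frac k{k_*}+\frac{k_*}k\Big).\tag{12}$$
For large $c$, every pair outside the core has $f(1/2)\ge1.2T$. There are three cases:

- If $k$ is bounded, then $f(1/2)\ge\kappa c$.
- If $k$ is large and $k'=k+1$, apply (11) and (12).
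- If $k$ is large and $k'\ge k+2$, then (11) gives $D_{1/2}\ge\theta^2/(4k)$, so $f(1/2)\ge\sqrt2\,T$.

By (7),
$$\sum_{\text{non-core}}(2+f(1/2))\,e^{-f(1/2)}=o(e^{-T}).\tag{13}$$

*Step 2: Adjacent rows.* Put $x=(l-k\mu)/(\sigma\sqrt k)$. Outside the range $|x|\le5\sqrt{\ln k}$, rows $k$ and $k+1$ have mass $O(k^{-10})$, by Bernstein's inequality. Since $\sqrt{q_{kl}q_{k+1,l}}\,|\ell|^j=O(q_{kl}+q_{k+1,l})$ for each fixed $j$, these values of $l$ are negligible in the moments below.

Inside the range we use the local Edgeworth expansion [7, Ch. VII, Theorem 13]. It applies to sums of i.i.d. integer variables of span 1 with all moments finite. It expands $\sigma\sqrt k$ times the point probability in powers of $k^{-1/2}$, to any order and uniformly in $l$. The coefficients are the Edgeworth polynomials times the normal density. Conditioning on a positive sum has an exponentially small effect. Taking enough terms, we obtain
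$$\ln q_{kl}=-\tfrac12\ln(2\pi\sigma^2k)-\frac{x^2}2+\frac{\gamma(x^3-3x)}{6\sqrt k}+\frac{Q(x)}k+\tilde O(k^{-3/2}).$$
Here $Q$ is a fixed polynomial, and $\tilde O$ hides powers of $\ln k$.

Passing to row $k+1$ replaces $x$ by $x-\theta/\sqrt k-x/(2k)+\tilde O(k^{-3/2})$. With $\nu=\zeta+\theta^2$, this gives
$$U:=e^\ell-1=\frac{\theta x}{\sqrt k}+V,\qquad V=\frac{\nu(x^2-1)}{2k}+\tilde O(k^{-3/2}).$$

Let $\langle\cdot\rangle$ denote summation against $q_k$ over the range. Up to $O(k^{-4})$, the exact moments of the rows give
$$\langle U\rangle=0,\qquad\langle xU\rangle=\theta/\sqrt k,\qquad\langle x^2\rangle=1,\qquad\langle x^3\rangle=\gamma/\sqrt k.$$
In particular $\langle xV\rangle=O(k^{-4})$. Also $\langle x^4\rangle=3+O(1/k)$. Therefore, up to $o(k^{-2})$,
$$\langle U^2\rangle=\frac{\theta^2}k+\frac{\nu^2}{2k^2},\qquad\langle U^3\rangle=\frac{\gamma\theta^3+3\theta^2\nu}{k^2},\qquad\langle U^4\rangle=\frac{3\theta^4}{k^2}.$$
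Substitute these into $\sqrt{1+U}=1+\frac U2-\frac{U^2}8+\frac{U^3}{16}-\frac{5U^4}{128}+O(|U|^5)$ and take the logarithm. The result is
$$D_{1/2}(k,k+1)=\frac{\theta^2}{8(k+1/2)}+\frac{\zeta^2}{16k^2}+o(k^{-2}).\tag{14}$$

Similarly, $\sqrt{1+U}\ln(1+U)=U-U^3/24+O(U^4)$ gives $\mathbb E_{1/2}\ell=O(k^{-2})$. The leading term of $U$ gives $\operatorname{Var}_{1/2}\ell\sim\theta^2/k$ and $\mathbb E_{1/2}|\ell|^3=O(k^{-3/2})$.

*Step 3: Summing over the core.* For a core pair, $Z$ has bounded mean under $\mathbb P_{1/2}$, and variance $(1+o(1))c\theta^2/k\asymp T$. The error in (4) is $O(1/T)$. So for a fixed integrable $h$ of bounded variation, uniformly over the core,
$$\mathbb E_{1/2}h(Z)=\frac{\int h+o(1)}{\sqrt{2\pi c\theta^2/k}}.$$
With $u=k+1/2$, equations (12) and (14) give
$$f(1/2)=T+\frac{T(u-k_*)^2}{2uk_*}+\frac{\lambda\zeta^2}{2\theta^2}\Big(\frac{k_*}k\Big)^2+o(1).$$
The weights $e^{-f(1/2)}$ thus have a Gaussian profile of width $k_*/\sqrt T\to\infty$, and are dominated by such a profile on the whole core. Since $c\theta^2/k_*=4T$, Laplace's method gives
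$$\sum_{\text{core}}e^{-f(1/2)}\,\mathbb E_{1/2}h(Z)=\frac{p^{\zeta^2/(2\theta^2)}}{4\lambda}\,e^{-T}\Big(\int h+o(1)\Big).\tag{15}$$
By (5), (6), (13) and (15), we have $\mathsf H=O(ne^{-T})$.

*Step 4: The critical window.* Suppose that $T-\ln n\to y\in\mathbb R$, and set
$$\Lambda=\frac{r(1-p)^2}{\lambda}\,p^{\zeta^2/(2\theta^2)}\,e^{-y}.\tag{16}$$
Let $w_i(k)=p_{s_i}^k\prod_jq_{kl_i^j}$, with $w_i(k)=0$ for $k\le0$, and put $Z_i(d)=\ln\big(w_i(k_i+d)/w_i(k_i)\big)$. A competitor to $X$ has lengths $k_i+d_i$ with $\sum d_i=0$. Its log posterior ratio to $X$ is $\sum Z_i(d_i)$.

Fix $z,z'\in\mathbb R$. For a block of letter $s$, Markov's inequality gives
$$\Pr(k_i=k,\ Z_i(d)>z)\le Ke^{-z/2}(p_s/p)^{k+d/2}e^{-f(1/2)},$$
where $f$ belongs to the pair $\{k,k+d\}$. Likewise, the probability that $k_i=k$ and $Z_i(1)+Z_i(-1)>z+z'$ is $O(e^{-f(1/2)})$, where $f$ now belongs to $(k-1,k+1)$. By (13) and Step 3, each of the following therefore has probability $o(1/n)$ per complete block:

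- $Z_i(d)>z$ for some $|d|\ge2$;
- $Z_i(d)>z$ for some $d\neq0$, when $p_{s_i}<p$;
- both $Z_i(1)>z$ and $Z_i(-1)>z'$.

The last block of $X$ equals $s^k$ with probability at most $p_s^k$. By the same bound, it has some $Z_N(d)>z$ with $d\ne0$ only with probability $o(1)$.

For a complete block of a most likely letter, apply (3) and (15) with $h(x)=e^{\mp x/2}\mathbf 1\{\pm x>z\}$. For either sign,
$$rnp(1-p)\Pr(Z_i(\pm1)>z)\to\tfrac\Lambda2e^{-z/2}.$$
The blocks of each letter in the infinite sequence, with their reads, are i.i.d., and different letters are independent. The complete $s$-blocks of $X$ form an initial segment of length $(1+o(1))np_s(1-p_s)$ with high probability. So the maxima $M_\pm=\max_iZ_i(\pm1)$ satisfy
$$\Pr(M_+\le z,\ M_-\le z')\to\exp\big(-\tfrac\Lambda2e^{-z/2}-\tfrac\Lambda2e^{-z'/2}\big).\tag{17}$$

Both the number of positive $Z_i(\pm1)$ and their maximum are bounded in probability, so their sum is too. Meanwhile $\max_{i,|d|\ge2}Z_i(d)\to-\infty$ in probability. With high probability, every competitor with some $|d_i|\ge2$ therefore loses to $X$.

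The remaining competitors have equally many changes $+1$ and $-1$. All of them lose if $M_++M_-<0$. If $M_++M_->0$, one of them wins, because with high probability the two maxima occur in different blocks.

By (17), the variables $\frac\Lambda2e^{-M_\pm/2}$ converge to independent standard exponentials. Thus $\mathsf S$ tends to the probability that the product of two such variables exceeds $\Lambda^2/4$. A decoder that maximizes each $w_i$ separately needs both maxima to be negative. With monotonicity in $c$, we have proved the following.

**Theorem 3.** *For a repeat channel as defined above, write*
$$c=\frac{2\sigma^2}{\lambda\mu^2}(\ln n+y_n)^2,\qquad y_n>-\ln n.$$
*The problem is solvable if $y_n\to+\infty$ and unsolvable if $y_n\to-\infty$. If $y_n\to y$, then with $\Lambda$ as in (16),*
$$\mathsf S\to\int_0^\infty e^{-u-\Lambda^2/(4u)}\,du=\Lambda K_1(\Lambda),$$
*where $K_1$ is the modified Bessel function of the second kind. Decoding each block separately succeeds with limiting probability $e^{-\Lambda}$.*

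The model of [1] has $R=0,1,2$ with probabilities $\epsilon_0,1-2\epsilon_0,\epsilon_0$, where $0<\epsilon_0<1/2$. In that case
$$c=\frac{4\epsilon_0}{\lambda}(\ln n+y_n)^2,\qquad\Lambda=\frac{r(1-p)^2}{\lambda}\,p^{\epsilon_0}e^{-y}.$$
The decisive blocks have length about $\ln n/(2\lambda)$, which is half the length of the longest block.

### C. Indels and Substitutions in One Channel

Assume now that $m\ge3$ and $\sum_llq_{kl}=O(k)$. The second condition holds in both models above. Call the output of the sticky channel the *clean read*. Each of its symbols is independently replaced, with a known probability $\delta=\delta_n\le1/2$, by a uniformly chosen different letter. The decoder sees only these noisy reads. The output of one input block is called a *piece*.

The decoder could add this noise itself, so all earlier statements that $\mathsf S\to0$ remain valid. Steps 1 to 4 construct a decoder, and Step 5 gives a further lower bound.

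*Step 1: Anchors.* Attach a start marker as block $0$, and an infinite run of an end marker as block $N+1$. Neither is affected by the channel. Let $w=\lceil K\ln n\rceil$, and define the anchor $u_i=s_{\max(0,i-w+1)}\cdots s_i$ for $0\le i\le N$.

For $i\ge w$, let $y$ be the skeleton of the noisy pieces $0,\dots,i-w+1$ of one read. Let $\mathcal B_i$ be the event that $u_i$ occurs in $y\,s_{i-w+2}\cdots s_i$, starting before the last letter of $y$.

Given $y$ and the starting position, such an occurrence determines $s_{i-w+2},\dots,s_i$ recursively. Since $m\ge3$, every transition of the skeleton has probability at most $1-\kappa$. Hence, for large $K$,
$$\Pr(i\le N,\ \mathcal B_i)\le O(n)(1-\kappa)^{w-1}\le n^{-3}.$$
Apply Markov's inequality and a union bound, both for the given $\delta$ and for $\delta=0$. Apply also a Chernoff bound to the geometric block lengths. With high probability $X$ then has the following properties:

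- each anchor occurs only once in its skeleton;
- $\Pr(\mathcal B_i\mid X)\le1/n$ for $w\le i\le N$;
- any $w+1$ consecutive blocks of $X$ have total length at most $L=\lceil K'\ln n\rceil$, for a constant $K'$.

Fix such an $X$. The decoder finds $k_i$ and $s_{i+1}$ from $s_0,\dots,s_i$, for $i=0,1,\dots$ in turn. It suffices to sum the error probabilities of these decisions when they are made with the true anchors.

*Step 2: Removing the noise in expectation.* Fix an integer $W$ and a bounded function $g(l,s)$. We define a function $\phi$ on words of length $2W$. Suppose that the skeleton of the first $W$ symbols contains $u_i$. Suppose also that the last block of the first occurrence has length $l\le W$ in the whole word, and is followed by $s$. Then $\phi=g(l,s)$. In every other case $\phi=0$.

Substitution acts on a function of one letter by $\mathcal Th=(1-\delta')h+\delta'\bar h$. Here $\delta'=\delta m/(m-1)$, and $\bar h$ is the average of $h$ over the alphabet. At markers $\mathcal T$ is the identity. Its inverse on letters is $(h-\delta'\bar h)/(1-\delta')$. So $\tilde\phi=(\mathcal T^{-1})^{\otimes2W}\phi$ satisfies
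$$\|\tilde\phi-\phi\|_\infty\le(e^{O(\delta W)}-1)\|g\|_\infty.\tag{18}$$

For $i\ge w$, scan a noisy read until its skeleton first contains $u_{i-w}$, and take the next $2W$ symbols as the *window*. For $i<w$, take the first $2W$ symbols, including the marker. Let $\hat g$ be the value of $\tilde\phi$ on the window, and let $\hat g=0$ if the scan never stops.

The scan ends at a stopping time. Given the clean read and that time, the substitutions in the window therefore have their original law. So the conditional mean of $\hat g$ is the value of $\phi$ on the clean window.

Since $u_i$ is unique, it appears in the first half of the clean window exactly when that half meets all the pieces of $u_i$. This event is determined by the pieces before piece $i$. It is therefore independent of the length $l_i$ of piece $i$. Calling its probability $\pi_i$, we obtain the exact identity
$$\mathbb E\hat g=\pi_i\sum_{l\le W}q_{k_il}\,g(l,s_{i+1}).\tag{19}$$
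For $i=0$, the row is taken to be the point mass at 1.

The event holds if three conditions are met: the pieces of $u_{i-w}$ contain no substitution, $\mathcal B_{i-w}$ fails, and pieces $\max(0,i-w),\dots,i-1$ have total length less than $W$. Conditions that are undefined for small $i$ are omitted. By Jensen's and Markov's inequalities,
$$\pi_i\ge(1-\delta)^{KL}-\frac1n-\frac{KL}W,\qquad\Pr(l_i>W)\le\frac{KL}W.\tag{20}$$

To find $k_i$, we choose a function $g(l)$ for each pair $k<k'\le L$. The length $k'$ wins the comparison if the sum of $\hat g$ over the reads is positive, and otherwise $k$ wins. The decoder outputs the length that wins all its comparisons.

We call $g$ *centered* if its means under $q_k$ and $q_{k'}$ sum to zero. The *indicator test* uses $\mathbf 1\{q_{k'l}>q_{kl}\}$, centered by subtracting a constant. Its two means are $\mp\frac12\mathrm{TV}(q_k,q_{k'})$, where TV is total variation distance.

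*Step 3: The case $C>0$ and $\delta=O(1/\ln n)$.* Any two rows are at total variation distance at least $1-e^{-C}$. Let $W$ be a sufficiently large constant multiple of $L$. By (18)–(20), the statistic $\hat g$ of an indicator test is bounded. When one of the two lengths is true, the mean of $\hat g$ has the correct sign and absolute value at least $\kappa$.

For the next letter, use $g(l,s)=\mathbf 1\{s=s'\}$ and choose the $s'$ with the largest sum. The mean is at least $\kappa$ for the true letter, and zero for the others. Hoeffding's inequality and a union bound show that $O(\ln n)$ reads give $\mathsf S\to1$.

*Step 4: The case $\delta=o(1/\ln n)$.* Choose $W$ with $W/L\to\infty$ and $\delta W\to0$. Then $\pi_i=1-o(1)$, and with probability $1-o(1)$ the window contains no substitution. By (18) and (20), uniformly in $i$ and $g$,
$$|\hat g|\le(1+o(1))\|g\|_\infty,\qquad\mathbb E|\hat g-g(l_i,s_{i+1})|=o(\|g\|_\infty).\tag{21}$$
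Each read now identifies $s_{i+1}$ with probability $1-o(1)$. For $c\ge\kappa\ln n$, a majority vote errs with probability at most $2^c\,o(1)^{c/2}=o(1/n)$. It remains to find the lengths. Fix $\varepsilon>0$ and a sufficiently small $\eta>0$.

Suppose first that $C>0$. Let $g$ be $\ell$ clipped to $[-B,B]$, with $g=0$ where both rows vanish. By concavity, some $t\in[\eta,1-\eta]$ has $D_t\ge(1-\eta)C$. If $k$ is the true length, then for a large constant $B$ and large $n$, (21) gives
$$\mathbb Ee^{t\hat g}\le e^{-D_t}+e^{-\eta B}+o(1)\le e^{-(1-2\eta)C}.$$
The case in which $k'$ is true is symmetric. The total error probability is at most $nLe^{-(1-2\eta)Cc}$. This tends to zero for $c\ge(1+\varepsilon)\ln n/C$.

Suppose next that the channel is a repeat channel and $T^2\ge(1+\varepsilon)\ln^2n$. Chebyshev's inequality gives $\Pr(l_i>W)=o(1/L)$. For pairs at total variation distance at least $L^{-1/4}$, use the indicator test. By (19) and Hoeffding's inequality, it errs with probability at most $e^{-\kappa c/\sqrt L}=o(n^{-2})$.

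The remaining pairs have $D_{1/2}=o(1)$. By Step 1 of Section IV B, they satisfy $k\to\infty$ and $k'/k\to1$, uniformly. Let $g$ be $x=(l-k\mu)/(\sigma\sqrt k)$, clipped to $[-B,B]$ and centered. Its variance under either row is at most $1+o(1)$. Write its two means as $\mp\Delta/2$. Then $\Delta\le2BL^{-1/4}=o(1)$.

To bound $\Delta$ from below, couple the unconditioned sums by adding further copies of $R$. The function $g$ is nondecreasing. The first added copy increases it by $R/(\sigma\sqrt k)$ whenever $|x|\le B-1$ and $R\le\sigma\sqrt k$. Conditioning has an exponentially small effect, so $\Delta\ge(1-\eta)\theta/\sqrt k$ for large $B$ and $n$.

By (19) and (21), $\mathbb E\hat g=\mp(1+o(1))\Delta/2$ and $\mathbb E\hat g^2\le1+o(1)$. A Taylor expansion gives
$$\mathbb Ee^{\pm\Delta\hat g/2}\le1-(1-o(1))\Delta^2/8.$$
So the true length loses such a comparison with probability at most $\exp(-(1-3\eta)c\theta^2/(8k_i))$. Averaging over $X$, these comparisons contribute at most
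$$nmL\sum_{k\le L}\exp\Big(-\lambda k-\frac{(1-3\eta)c\theta^2}{8k}\Big)\le nmL^2e^{-T\sqrt{1-3\eta}}\to0.$$

*Step 5: The case $\delta\ln n\to\infty$.* Assume that $q_{11}q_{12}>0$, and name three letters $\mathtt A,\mathtt C,\mathtt G$. The output of $(\mathtt{AC})^j$ is a concatenation of $j$ i.i.d. words $\omega_1,\omega_2,\dots$, one for each pair of blocks. The word $\mathtt{AAAC}$ is one substitution away from both $\mathtt{AACC}$ and $\mathtt{ACAC}$. So, with $\alpha=\kappa\delta$,
$$\Pr(\omega_1=\mathtt{AAAC})\ge\alpha,\qquad\Pr(\omega_1=\mathtt{AA},\ \omega_2=\mathtt{AC})\ge\alpha.$$

We group the words into steps, using extra randomness. On a subevent of the first event with probability exactly $\alpha$, a step takes one word and is *marked*. Otherwise it takes two words. It is then marked on a subevent of the second event with probability exactly $\alpha$. The steps are i.i.d. A marked step outputs $\mathtt{AAAC}$, and uses one or two words with equal probability.

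Reveal the outputs and marks of the first $M=\lfloor j/2\rfloor$ steps. Let $A\sim\mathrm{Bin}(M,2\alpha)$ be the number of marks. Given this information, the output of $(\mathtt{AC})^j$ continues with $j-2M+\mathrm{Bin}(A,\frac12)$ fresh words. The output of $(\mathtt{AC})^{j+1}$ continues with one more.

Put $\xi=\mathrm{Bin}(A+1,\frac12)/(A+1)$. For fixed $A$, the affinity between $\mathrm{Bin}(A,\frac12)$ and its shift by one is
$$\mathbb E\,2\sqrt{\xi(1-\xi)}\ge\mathbb E\,4\xi(1-\xi)=1-\frac1{A+1}.$$
Also $\mathbb E(A+1)^{-1}\le1/(2\alpha(M+1))$. By data processing, the outputs of $(\mathtt{AC})^j$ and $(\mathtt{AC})^{j+1}$ have affinity at least $1-1/(\alpha j)$.

The two words
$$\mathtt G(\mathtt{AC})^j\mathtt G(\mathtt{AC})^{j+1}\mathtt G\qquad\text{and}\qquad\mathtt G(\mathtt{AC})^{j+1}\mathtt G(\mathtt{AC})^j\mathtt G$$
have the same length and the same probability. Take $j=\lfloor\kappa\ln n\rfloor$, with $\kappa$ so small that this probability is at least $n^{-1/2}$. Divide $X$ into intervals of length $4j+5$. With high probability, at least $n^{1/3}$ intervals hold one of the two words.

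Reveal which intervals these are, and all the other letters of $X$. In each read, also reveal where the outputs of their alternating stretches begin and end. What remains unknown is a family of independent fair bits with independent observations.

For each bit, the two laws of one read have affinity $\rho\ge(1-1/(\alpha j))^2$. By Cauchy–Schwarz, the optimal error probability for that bit is at least $\rho^{2c}/4$. For $\alpha j\ge2$ and $c\le\alpha j\ln n/32$, this is at least $n^{-1/4}/4$. Hence
$$\mathsf S\le o(1)+(1-n^{-1/4}/4)^{n^{1/3}}\to0.$$
The argument applies along any subsequence on which $\delta\ln n\to\infty$. Combining Steps 3 to 5 with Theorems 1 and 3 proves our last result.

**Theorem 4.** *Let $m\ge3$ and $\sum_llq_{kl}=O(k)$. Let the sticky channel be followed by uniform substitutions at a known rate $\delta\le1/2$.*

*(i) Suppose that $\delta=o(1/\ln n)$. Put $c^*=\ln n/C$ if $C>0$, and $c^*=2\sigma^2\ln^2n/(\lambda\mu^2)$ for a repeat channel of Section IV B. In either case, for each fixed $\varepsilon>0$, we have $\mathsf S\to1$ if $c\ge(1+\varepsilon)c^*$ and $\mathsf S\to0$ if $c\le(1-\varepsilon)c^*$.*

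*(ii) Suppose that $q_{11}q_{12}>0$. Then some $c=O(\ln n)$ gives $\mathsf S\to1$ if and only if $C>0$ and $\delta=O(1/\ln n)$. Moreover, there is $\kappa>0$ such that $\mathsf S\to0$ whenever $\delta\ln n\to\infty$ and $c\le\kappa\delta\ln^2n$.*

## V. Related Research

The model and both indel examples come from [1]. The closest later work is that of Magner, Duda, Szpankowski and Grama [2]. The sufficiency of polylogarithmically many reads for these examples is due to them. Our contribution is the sharp thresholds, their extension to arbitrary distinct rows, the limit law, and the combined channel.

For memoryless channels on finite alphabets, Levenshtein [3] showed that the least Chernoff information governs the number of reads. This covers the substitution-only case of [1]. Rameshwar and Weinberger [4] obtained the same exponent for conditional entropy and dispersion. Pensia, Jog and Loh [10] determine the sample complexity of a single binary test up to constant factors. In our problem the set of block lengths is infinite, and the hardest pair can move with $n$. The prior then enters the leading constant, as in Theorem 3.

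Sticky errors have also been studied in adversarial reconstruction [11] and through channel capacity [12]. For the ordinary deletion channel, in which blocks can vanish, recent work gives quasipolynomial upper bounds [13] and superpolynomial lower bounds [14] for worst-case inputs. These results do not give the thresholds above.

Several of our tools are borrowed:

- The tilting argument is from [5], and the factor $c^{-1/2}$ behind Theorem 2 is that of Bahadur and Ranga Rao [6].
- Sequential reconstruction of random strings from anchors appears in [15].
- Inverting a noise operator is standard in population recovery [16].
- Step 5 of Section IV C adapts Mineka's coupling [17] to words. It then embeds a hard pair in a random string, as in [18, 19].

## VI. Discussion and Conclusion

The number of replicas needed for a sticky channel is set by a balance between how rare a block length is and how easily it is confused with another. When the rows are uniformly separated, the growth is logarithmic and the constant comes from Chernoff information. For repeat channels, long blocks force growth of order $\ln^2n$. Knowing $n$ improves the success probability within the critical window, from $e^{-\Lambda}$ to $\Lambda K_1(\Lambda)$.

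All these results are asymptotic and concern i.i.d. inputs. Theorem 4 requires at least three letters, and its upper bounds concern $\mathsf S$ rather than $\mathsf H$. At a fixed substitution rate we prove only the lower bound $\Omega(\ln^2n)$, and we do not determine the true order. We also leave open whether repeat channels keep their leading constant beyond $\delta=o(1/\ln n)$.
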